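# Semi-stochastic Online Matching: Θ(log\* n) Sample Instances to Approach 1 − 1/e Deterministically

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-stochastic model of Mądry and Panigrahi asks how the performance of an online algorithm depends on how much it may learn about the input distribution. We determine this trade-off for online bipartite matching when the information consists of samples. A deterministic algorithm sees $q$ independent instances from an arbitrary unknown distribution over graphs with $n$ vertices on each side, and then serves one more instance online. Performance is the expected ratio to the offline optimum, and computation is unrestricted.

We prove that for $\varepsilon\le 1/8$ and large $n$, reaching ratio $1-1/e-\varepsilon$ takes $\Theta(\log^* n/\varepsilon)$ samples. With $o(\log^* n)$ samples, no algorithm improves on the greedy ratio $1/2$ by a constant. If the optimum stays between some $m$ and $2^m$ on the support of the distribution, then $O(1/\varepsilon)$ samples suffice.

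The upper bounds follow from a general derandomization theorem. It applies to any randomized online algorithm with bounded ratios whose inputs and random tape have polynomial length, and whose guarantee fails with stretched-exponentially small probability.

**Keywords and phrases** online optimization, semi-stochastic model, bipartite matching, sample complexity, derandomization

## 1 Introduction

A deterministic online algorithm that knows the distribution of its input can match the competitive ratio of any randomized algorithm: it fixes the coin tosses that do best on that distribution. Without such knowledge it may do much worse. Mądry and Panigrahi [13] introduced the *semi-stochastic* model to study what lies between these extremes. The algorithm first spends a limited budget on queries about the distribution, and then faces an input drawn from it. They bounded the number of quantile queries that a deterministic ski-rental algorithm needs in order to approach the randomized ratio. They also proposed studying other problems and other kinds of queries, samples in particular.

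We study the model in which each query returns one independent sample of the *whole input*, such as the complete log of an earlier day. Nothing is assumed about the distribution, so the requests within an input may be arbitrarily correlated.

Formally, a *strategy* is a deterministic online algorithm. We write $r(S,x)\in[0,1]$ for the ratio between the value of strategy $S$ on input $x$ and the offline optimum, so larger is better. A *deterministic algorithm with $q$ samples* is a map $\sigma$ from $q$-tuples of inputs to strategies. Following [13], we evaluate it by the expectation of the ratio. Its *competitive ratio* is

$$\inf_{\mathcal D}\ \mathbb E_{x_0,x_1,\dots,x_q\sim\mathcal D}\big[r(\sigma(x_1,\dots,x_q),x_0)\big],$$

where the draws are independent. We place no bound on the computation of $\sigma$ or of the strategies.

Samples can be used to compare candidate strategies, or as a source of random bits. We show that they can be worth far more than either use suggests, although no constant number of them is enough.

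### 1.1 An application: Online bipartite matching

In online bipartite matching [12], there are $n$ offline vertices, and $n$ online vertices arrive one at a time together with their edges. Isolated vertices are allowed. Each arriving vertex is immediately matched to a free neighbor or left unmatched forever. The ratio of a strategy on a graph $G$ is the size of its matching divided by the maximum size $\mathrm{OPT}(G)$. It is defined to be $1$ if $G$ has no edges.

The best deterministic ratio is $1/2$. The randomized algorithm RANKING achieves $1-1/e$, which is asymptotically optimal [12]. These are the two ends of our trade-off.

As with ski rental, the *ratio of expectations* is uninformative here. An adversary can put almost all the mass on the edgeless graph, and the rest on a graph that defeats the strategy chosen after $q$ edgeless samples. This forces that metric down to $1/2$ for every $q$.

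Let $\mathrm{tow}_0(v)=v$ and $\mathrm{tow}_{\ell+1}(v)=2^{\mathrm{tow}_\ell(v)}$. For $q\ge1$, define

$$\Lambda=\Lambda(n,q)=\min\{\ell\ge 0:\ \mathrm{tow}_\ell(q)\ge n\}.$$

Thus $\Lambda(n,1)=\log^* n$, and for $q\le n$ the value $\Lambda$ is within $1$ of $\log^* n-\log^* q$.

▶ **Theorem 1** (Lower Bound). *Suppose that $\Lambda\ge 9$. Every deterministic algorithm with $q$ samples for online bipartite matching has competitive ratio at most*

$$\min\left\{\frac12+\frac{12q}{\Lambda},\ \ 1-\frac1e-\frac1{2000}\min\Big\{1,\frac{\Lambda}{q}\Big\}\right\}.$$

▶ **Theorem 2** (Upper Bound). *There is a universal constant $\kappa$ such that, for all $n,q\ge1$, some deterministic algorithm with $q$ samples for online bipartite matching has competitive ratio at least*

$$1-\frac1e-\frac{\kappa(\Lambda+1)}{q}.$$

*The same algorithm has expected ratio at least $1-1/e-\kappa/q$ on every distribution whose support satisfies $m\le \mathrm{OPT}\le 2^m$ for some $m$.*

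So whenever $\Lambda\geq 9$, the optimal distance from $1-1/e$ is $\Theta(\min\{1,\Lambda/q\})$.

▶ **Corollary 3.** *For every $\varepsilon\in(0,1/8]$ and all sufficiently large $n$, the minimum number of samples with which a deterministic algorithm achieves competitive ratio $1-1/e-\varepsilon$ is $\Theta(\log^* n/\varepsilon)$. The implied constants are universal.*

**Proof.** Theorem 2 gives the upper bound. For the lower bound we may assume $1\le q\le\log^* n/\varepsilon$, so that $\Lambda\ge\frac12\log^* n\geq 9$ for large $n$. If $\varepsilon\ge1/2000$, use the first term in Theorem 1 together with $1-1/e-1/8>1/2$. Otherwise use the second term. ◀

The lower bound uses distributions that mix graphs of very different sizes, and the second part of Theorem 2 shows that this is unavoidable. For example, $O(1/\varepsilon)$ samples suffice when every graph in the support has a perfect matching, however large $n$ is.

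Theorem 2 follows from a general result. Consider an online problem with countably many inputs and ratios in $[0,1]$, in which each input is assigned an integer *size* between $2$ and $n$. A randomized algorithm $R$ reads a tape $y=(y_1,y_2,\dots)$ of i.i.d. cells. Fixing the tape gives a strategy $R_y$.

▶ **Definition 4.** Let $C\ge2$ be an integer. The algorithm $R$ is *$(C,B)$-self-averaging with ratio $c$* if the following hold.

1. The inputs $x$ of size $T$ give rise to at most $2^{T^C}$ different functions $y\mapsto r(R_y,x)$. Each depends only on the first $T^C$ cells.
2. For every input $x$, we have $\mathbb E_y[r(R_y,x)]\ge c$.
3. For every input $x$ of size $T>B$, the tape $y$ is *robust for $x$* with probability at least $1-2^{-T^{1/C}}$. Robust means that $r(R_{y'},x)\ge c-T^{-1/C}$ for every $y'$ that differs from $y$ only in cells $j\le T^{1/C}$.

Suppose that size is input length and the cells are fair bits. Then the first condition holds for a suitable $C$ whenever $R$ uses polynomially many random bits. By a union bound, the third holds whenever the ratio falls below $c-T^{-1/C}$ with probability at most $2^{-2T^{1/C}}$.

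▶ **Theorem 5** (General Upper Bound). *For every integer $C\ge2$ there is a constant $\kappa_C$ with the following property. Suppose that a problem as above has a $(C,B)$-self-averaging algorithm with ratio $c$, and that $q^C\ge B$. Then some deterministic algorithm with $q$ samples has competitive ratio at least $c-\kappa_C(\Lambda+1)/q$. The same algorithm has expected ratio at least $c-\kappa_C/q$ on every distribution whose support has all its sizes between $m$ and $2^m$ for some $m$.*

### 1.2 Our Techniques

The samples and the real input are exchangeable. We may therefore view them as hats worn by players, each of whom sees the other hats and must choose a strategy that is good for her own. Both bounds come down to how many players can fail simultaneously. The answer is of the order of one player for each exponential step between $q$ and $n$.

For the lower bound, we choose graphs of rapidly decreasing sizes, starting with the largest. Each graph must defeat every strategy that the algorithm could choose from the other graphs. The larger graphs have already been fixed. The smaller ones have not, but they have so few possibilities that we can defeat them all.

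For the upper bound, a player generates the tape of $R$ from a message. An input of size $T$ is sensitive to a part of the message with $T^{\Omega(1)}$ bits. By concentration, only $\mathrm{poly}(T)$ values of that part are unsafe for it. A hat thus becomes a small set of words, and its wearer has to name a word outside it.

Players of comparable sizes do this using a tournament in which every small set of vertices is beaten by a single vertex. This ensures that only a constant number of them fail. For players of very different sizes, the larger one names an encoding of the smaller one's hat. If that word lies in the larger hat, then the smaller player sees a short list containing her own hat, and can avoid every set on the list. This works across an exponential range of sizes, which is the source of the iterated logarithm.

### 1.3 Related Work

The closest results concern the randomness and advice needed for online matching. Pena and Borodin [16] showed that beating $1/2$ requires $(1-o(1))\log\log n$ bits. Lemma 6 below is a version of their result, with a proof included. Buchbinder, Naor and Wajc [4] showed that $(1+o(1))\log\log n$ random bits suffice. Testing their strategies on samples beats $1/2$ with $O(\log\log n)$ samples.

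Sparsifying RANKING in the manner of Newman [15] leaves polynomially many strategies; see Dürr, Konrad and Renault [6] for the corresponding advice bound. Testing those gives $1-1/e-\varepsilon$ with $O(\varepsilon^{-2}\log(n/\varepsilon))$ samples. We know of no earlier lower bound on the number of samples that grows with $n$. Advice lower bounds do not directly give one, since a single sample may contain $n^2$ bits.

Samples have been studied for ski rental by Diakonikolas et al. [5]. In online stochastic matching [9], individual vertices arrive independently, an assumption that we do not make. Goldreich and Wigderson [10] used the input itself as a source of randomness, and Borodin, Karavasilis and Zhang [3] do so for online algorithms in the random-order model. Iterated logarithms also arise, for different reasons, in private learning [2].

Our proofs borrow several tools:

- Hat puzzles were used for derandomization by Aggarwal et al. [1], and the leave-one-out argument is standard in learning theory [11].
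- The tournaments are due to Erdős [8], who was answering a question of Schütte.
- Generators with few bad seeds are familiar from the theory of samplers [17].
- Extracting randomness from the order of a sample is due to Elias [7].
- The concentration of RANKING was proved by Mihail and Tröbst [14].

### 1.4 Roadmap

Section 2 proves Theorem 1. Section 3 proves Theorem 5 and deduces Theorem 2. Section 4 lists some open questions.

## 2 A Lower Bound on the Number of Samples for Online Matching

We say that a graph has *order $m$* if all its edges join the first $m$ online vertices to the first $m$ offline vertices. There are $2^{m^2}$ such graphs, and they include all graphs of smaller order.

▶ **Lemma 6** (cf. [16]). *Let $t\ge1$ and $m=4^t\le n$. For any $t$ strategies, there is a graph of order $m$ on which each of them has ratio at most $\frac12+t2^{-t}$.*

**Proof.** Initially the first $m$ offline vertices are *active*. The *type* of an offline vertex is the set of strategies that have matched it so far.

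While some $t+1$ active vertices have a common type $I$, release an online vertex $w$ adjacent to exactly these vertices. At least one of them, say $v$, is not matched to $w$ by any strategy. Pair $v$ with $w$ and deactivate $v$. Strategies in $I$ cannot match $w$, and strategies outside $I$ never match $v$. Hence every strategy covers at most one vertex of each pair.

When the process stops, $L\le t2^t\le m/2$ vertices are still active. Let all remaining online vertices be isolated. The pairs form a matching of size $m-L$. Every strategy covers at most $(m-L)+L$ vertices, so its matching has at most $m/2$ edges. Its ratio is therefore at most $\frac{m}{2(m-L)}\le\frac12+\frac Lm$. ◀

We also need the triangular distribution $\mathcal T_m$ of [12]. It draws a uniform permutation $\pi$ of the first $m$ offline vertices, and joins each online vertex $i\le m$ to $\pi(i),\dots,\pi(m)$.

▶ **Fact 1.** *Every strategy has expected ratio at most $1-1/e+1/m$ under $\mathcal T_m$.*

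**Proof.** The optimum is $m$. When $i$ arrives, the order of its neighbors under $\pi$ is still uniform. So for $j\ge i$, it is matched to $\pi(j)$ with probability at most $1/(m-i+1)$. Hence, for $j<m$, the vertex $\pi(j)$ is matched with probability at most $\min\{1,\ln\frac m{m-j}\}$. The expected size of the matching is at most

$$1+\int_0^m\min\{1,\ln(m/s)\}\,ds=1+(1-1/e)m.\qquad◀$$

**Proof of Theorem 1.** Fix an algorithm $\sigma$. Let $K=\lfloor(\Lambda-5)/4\rfloor$, so that $K\ge1$ and $K\ge\Lambda/12$. Define

$$m_0=1000qK,\qquad t_j=2^{2qm_{j-1}^2},\qquad m_j=4^{t_j}\qquad(1\le j\le K).$$

We first check that these orders fit. Since $\mathrm{tow}_4(q)\ge1000q$ and each further exponentiation at least doubles, $m_0\le\mathrm{tow}_{K+4}(q)$. Since $2m^3+1\le2^m$ for $m\ge1000$, also $m_j\le\mathrm{tow}_3(m_{j-1})$. Therefore

$$m_K\le\mathrm{tow}_{4K+4}(q)\le\mathrm{tow}_{\Lambda-1}(q)<n.$$

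Let $\mathcal F_j$ be the set of graphs of order $m_j$. We choose $G_j\in\mathcal F_j$ for $j=K,K-1,\dots,1$, in this order. Given $G_{j+1},\dots,G_K$, consider all strategies that $\sigma$ outputs on $q$-tuples from

$$\mathcal F_{j-1}\cup\{G_{j+1},\dots,G_K\}.\tag{1}$$

There are at most $(2^{m_{j-1}^2}+K)^q\le t_j$ of them. Lemma 6 gives a graph $G_j\in\mathcal F_j$ on which all of them have ratio at most $\frac12+t_j2^{-t_j}\le\frac12+\frac1{m_0}$.

For $\eta\in(0,1]$, let $\mathcal D_\eta$ be the following mixture. Component $0$ is $\mathcal T_{m_0}$ and has weight $1-\eta$. For $1\le j\le K$, component $j$ is the single graph $G_j$ and has weight $\eta/K$.

Suppose that the real input comes from component $j\ge1$. Except with probability at most $q\eta/K$, no sample comes from component $j$. In that case all samples lie in the set (1), and the ratio is at most $\frac12+\frac1{m_0}$. Using Fact 1 for component $0$, the expected ratio under $\mathcal D_\eta$ is at most

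$$(1-\eta)\Big(1-\frac1e\Big)+\eta\Big(\frac12+\frac{q\eta}{2K}\Big)+\frac1{m_0}.\tag{2}$$

For $\eta=1$, this is at most $\frac12+\frac qK\le\frac12+\frac{12q}\Lambda$.

For $\eta=\min\{1,K/(10q)\}$, we have $1/m_0\le\eta/100$. So (2) is at most

$$1-\frac1e-\eta\Big(\frac12-\frac1e-\frac1{20}-\frac1{100}\Big)\le1-\frac1e-0.07\,\eta.$$

Since $\eta\ge\frac1{120}\min\{1,\Lambda/q\}$, the theorem follows. ◀

## 3 A Semi-stochastic Algorithm with Few Samples

We first prove Theorem 5. Fix $C$ and a self-averaging algorithm $R$. We may assume that $0\le c\le1$ and that $q$ is sufficiently large in terms of $C$. Otherwise the theorem is trivial for a large enough $\kappa_C$. Set

$$D=4C^2,\qquad \gamma=2C^2D+1,\qquad d=2\gamma+1,$$

$$u_0=q^{d+1},\qquad u_{i+1}=u_i^2,\qquad T_0=u_0^{CD},\qquad N=q^2T_0^C.$$

We use the following terms.

- A *level* is an index $i\geq 0$ with $u_i\le n$.
- A *message* $z$ consists of one list $z_i$ for each level $i$. The list $z_i$ is a sequence of $u_i$ words from $\{0,1\}^{u_i}$.
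- A *hat* is a pair $(i,W)$, where $i$ is a level, $W\subseteq\{0,1\}^{u_i}$ and $|W|\le u_i^\gamma$. Its *word length* is $u_i$.
- The hat $(i,W)$ *catches* the message $z$ if every word of $z_i$ lies in $W$.
- An input of size $T<T_0$ is *small*, and all other inputs are *large*. The level of a large input is the index $i$ with $u_i^{CD}\le T<u_i^{2CD}$.

The algorithm forms two groups of $p=\lfloor q/2\rfloor$ samples and proceeds as follows.

- It replaces each large sample in the first group by a hat (Lemma 8) and computes a message $z$ from these hats (Lemma 7).
- It expands $z$ into $N$ tapes (Lemma 8), which give $N$ strategies.
- It uses the second group to make the final choice of strategy (Lemma 9).

The first lemma is the heart of the argument.

▶ **Lemma 7.** *There is a rule that maps every sequence of at most $q$ hats to a message and has the following property. Suppose that at most $q+1$ players wear hats, all with word lengths in $[v,\mathrm{tow}_\ell(v)]$ for some $v\geq1$ and $\ell\geq0$. Each player applies the rule to the hats of the others. Then at most $(\gamma+2)2^{d+2}(\ell+1)$ players have their message caught by their own hat.*

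**Proof.** We say that such a player is *caught*. The rule places three kinds of words in the lists.

*Players of the same level.* Fix a level $i$, and put $u=u_i$ and $s=\sqrt u$, which is an integer. A *piece* is a string of $\lfloor u/d\rfloor$ bits. Let $V=2^{\lfloor u/d\rfloor}$ be the number of pieces.

Fix a tournament on the pieces in which, for every set of at most $s$ pieces, some piece beats them all. As in [8], a random tournament fails to have this property with probability at most $V^s(1-2^{-s})^{V-s}$. This is less than $1$ because $u$ is large in terms of $d$.

For a set $W$ of words and a string $\pi$, let $W[\pi]$ be the set of words in $W$ that begin with $\pi$. A piece $a$ is *heavy* for $(W,\pi)$ if $|W[\pi a]|>|W[\pi]|/s$, and *light* otherwise. Fewer than $s$ pieces are heavy, so we can fix a piece $f(W,\pi)$ that beats all of them. For any two sets $W$ and $W'$,

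$$f(W,\pi)\text{ is light for }(W',\pi)\quad\text{or}\quad f(W',\pi)\text{ is light for }(W,\pi),\tag{3}$$

since otherwise each of the two pieces would beat the other.

Given sets $W_1,\dots,W_d$, start with the empty string $\pi_0$, and obtain $\pi_j$ by appending $f(W_j,\pi_{j-1})$ to $\pi_{j-1}$. Let $\omega(W_1,\dots,W_d)$ be $\pi_d$, padded with zeros to length $u$.

> **(a)** For every ordered $d$-tuple of other players of level $i$, a player puts the corresponding word $\omega(W_1,\dots,W_d)$ in $z_i$.

We claim that fewer than $2^{d+1}-1$ players of level $i$ are caught. Otherwise, take $2^{d+1}-1$ caught players as *candidates* and start with the empty string $\pi$.

If there are $k$ candidates, then by (3) and averaging, one of them has a piece $f(W,\pi)$ that is light for at least $(k-1)/2$ of the others. Call her a *pivot*. Keep only those others as candidates, and append her piece to $\pi$. After $d$ such steps at least one candidate remains. Her set $W$ satisfies

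$$|W[\pi]|\le u^\gamma s^{-d}=u^{-1/2}<1.$$

She sees all $d$ pivots, so by (a) her list contains a word beginning with $\pi$. This word is not in $W$, so she is not caught, a contradiction.

*Players of different levels.* Call two levels $i<i'$ *linked* if

$$u_i^{\gamma+2}\le u_{i'}<2^{u_i/(2\gamma)}.$$

There are at most $(2^{u_i}+1)^{u_i^\gamma}\le2^{u_i^{\gamma+2}}$ hats of level $i$. So for each linked pair we can fix an injective encoding of these hats as words of length $u_{i'}$. For every linked pair $i<i'$, the rule prescribes two more kinds of words.

> **(b)** For every hat of level $i$ that she sees, a player puts its encoding in $z_{i'}$.
>
> **(c)** For every hat $(i',W')$ that she sees, a player puts in $z_i$ a word that belongs to none of the level-$i$ hats whose encodings lie in $W'$.

The word in (c) exists, because those hats contain at most $u_{i'}^\gamma u_i^\gamma\le u_{i'}^{2\gamma}<2^{u_i}$ words in total.

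Two players of linked levels $i<i'$ cannot both be caught. Indeed, if the player of level $i'$ is caught, then by (b) her hat contains the encoding of the other's hat. By (c), the other player then names a word outside her own hat.

Rules (a)–(c) prescribe at most $q^d+q\le u_0$ words for each list. We fill the remaining positions with the all-zero word.

*Counting.* Let $v_1$ be the smallest word length of a caught player. Every caught player with word length below $2^{v_1/(2\gamma)}$ has word length below $v_1^{\gamma+2}$, since otherwise the two levels would be linked. These players occupy at most $\gamma+2$ levels, so there are at most $(\gamma+2)2^{d+1}$ of them.

Set them aside and repeat, obtaining $v_2,v_3,\dots$ with $v_{k+1}\ge2^{v_k/(2\gamma)}$. Since $v_k\ge u_0$ is large, $v_{k+2}\ge2^{v_k}$. Hence $v_{2h+1}\ge\mathrm{tow}_h(v)$, and the process ends after at most $2\ell+2$ rounds. ◀

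The next lemma turns inputs into hats and messages into tapes.

▶ **Lemma 8.** *One can assign a tape $Y(k,z)$ to every $k\in\{1,\dots,N\}$ and every message $z$, and a hat of level $i$ to every large input of level $i$, such that*

$$\frac1N\sum_{k=1}^N r(R_{Y(k,z)},x)\ \ge\ c-\frac3q\tag{4}$$

*for every message $z$ and every input $x$, unless $x$ is large and its hat catches $z$.*

**Proof.** Say that cell $j$ *reads* the lists $z_i$ with $u_i^D\le j$. Draw an independent random cell value for every $k$, every $j$, and every possible content of the lists that $j$ reads. Let the $j$th cell of $Y(k,z)$ be the value drawn for $k$, $j$ and the content of those lists in $z$. For fixed $k$ and $z$, the tape $Y(k,z)$ has the correct distribution. We show that these draws satisfy the lemma with positive probability.

Consider an input $x$ of size $T$, and put $\tau=T^{1/C}$. Only the cells $j\le T^C=\tau^{C^2}$ matter for $x$. They read only lists with $u_i\le\tau^{1/4}$, and these lists have at most $2\sqrt\tau$ bits in total. So for the purposes of $x$ there are at most $2^{2\sqrt\tau}$ different messages.

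If $\tau<u_0^4$, no list is read at all. If $\tau\ge u_0^4$, then $\tau>q$ and $T>q^C\ge B$, so condition 3 of Definition 4 applies.

*Small inputs.* Let $g_k=\min_z r(R_{Y(k,z)},x)$. The variables $g_1,\dots,g_N$ are independent and lie in $[0,1]$. If $\tau<u_0^4$, each has mean at least $c$. Otherwise, with probability at least $1-2^{2\sqrt\tau-\tau}\ge1-1/q$, the tapes $Y(k,z)$ are robust for all $z$. In that event $g_k\ge c-1/q$.

In both cases $\mathbb E[g_k]\ge c-2/q$. By Hoeffding's inequality, the probability that (4) fails for $x$ and some $z$ is at most $e^{-2N/q^2}=e^{-2T_0^C}$. The small inputs give at most $\sum_{T<T_0}2^{T^C}\le2^{T_0^C}$ ratio functions. So with probability greater than $1/2$, inequality (4) holds for all small inputs and all messages.

*Large inputs.* Let $x$ have level $i$, so that $u_i^D\le\tau$. A *stem* is a tuple $(k,z_0,\dots,z_i)$. It is *unsafe* for $x$ if $Y(k,z)$ fails to be robust for $x$ for some message $z$ extending $z_0,\dots,z_i$.

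Robustness depends only on the cells $j$ with $\tau<j\le T^C$, and each of these reads all of $z_0,\dots,z_i$. Different stems therefore involve disjoint sets of random draws, and are unsafe independently of one another.

There are at most $N2^{2\sqrt\tau}$ stems, and each is unsafe with probability at most $2^{2\sqrt\tau-\tau}$. Moreover, $N\le T^{C+1}=\tau^{C^2+C}$. Since $\tau>q$ is large, the expected number of unsafe stems is at most

$$\tau^{C^2+C}\,2^{4\sqrt\tau-\tau}\le\frac14.$$

By independence, the probability that at least $T^C$ stems are unsafe is at most $4^{-T^C}$. This event depends on $x$ only through its size and its ratio function. The probability that it occurs for some large input is thus at most

$$\sum_{T\ge T_0}2^{T^C}4^{-T^C}<\frac12.$$

Fix draws for which neither the small nor the large inputs have a failure. For a large input $x$ of level $i$, let $W$ be the set of all words that occur in the list $z_i$ of some unsafe stem. Then

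$$|W|\le T^Cu_i\le u_i^{2C^2D+1}=u_i^\gamma,$$

so $(i,W)$ is a hat, and we assign it to $x$. If it does not catch $z$, then the stem $(k,z_0,\dots,z_i)$ is safe for every $k$. Each of the $N$ strategies then has ratio at least $c-1/\tau\ge c-1/q$ on $x$. ◀

It remains to choose the index $k$. The order of the samples supplies enough randomness unless almost all samples coincide, in which case they predict the input. By condition 2 of Definition 4, we can fix for every input $x$ a strategy $S_x$ with $r(S_x,x)\ge c$.

▶ **Lemma 9.** *Let $h\geq1$ be an integer with $p\ge3h$. There is a deterministic rule that takes strategies $S_1,\dots,S_N$ and $p$ samples from $\mathcal D$, and returns a strategy whose expected ratio on a fresh input is at least*

$$\min\{c,\bar r\}-\frac h{p+1}-N\binom ph^{-1},\qquad\text{where }\ \bar r=\frac1N\sum_{k=1}^N\mathbb E_{x\sim\mathcal D}[r(S_k,x)].$$

**Proof.** Let $A$ be the event that some input $x^*$ occurs more than $p-h$ times among the samples. If $A$ occurs, return $S_{x^*}$.

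The probability that $A$ occurs and the fresh input differs from $x^*$ is at most $h/(p+1)$. Indeed, in that event $x^*$ is the unique majority value of all $p+1$ draws, and the fresh input is one of at most $h$ draws that differ from it. The bound follows by exchangeability.

Now suppose that $A$ does not occur. Then some set of values has total multiplicity between $h$ and $p-h$. To find it, take a single value of multiplicity at least $h$ if there is one. Otherwise add values until the total first reaches $h$, at which point it is below $2h\le p-h$.

The multiset of samples therefore has $M\ge\binom ph$ distinct orderings. Conditioned on the multiset, these orderings are equally likely. Number them in a fixed way, and return $S_k$, where $k$ is congruent modulo $N$ to the number of the observed ordering. Each $k$ has conditional probability at least $1/N-1/M$. The conditional expected ratio is thus at least $\bar r-N/M$.

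Altogether the expected ratio is at least

$$c\Big(\Pr[A]-\frac h{p+1}\Big)+(1-\Pr[A])\Big(\bar r-N\binom ph^{-1}\Big),$$

which implies the claim. ◀

**Proof of Theorem 5.** Let $x_1,\dots,x_p$ be the first group of samples, and let $x_0$ be the real input. Let $z$ be the message that Lemma 7 computes from the hats of the large samples in this group. Let $F$ be the event that $x_0$ is large and its hat catches $z$.

Regard the large inputs among $x_0,\dots,x_p$ as players. Their word lengths lie in $[q,n]\subseteq[q,\mathrm{tow}_\Lambda(q)]$. By exchangeability, each of the $p+1$ inputs has the same probability of being a caught player. Lemma 7 gives

$$\Pr[F]\le\frac{(\gamma+2)2^{d+2}(\Lambda+1)}{p+1}.\tag{5}$$

Condition on the first group, and apply Lemma 9 to the second group and the strategies $S_k=R_{Y(k,z)}$. By Lemma 8,

$$\min\{c,\bar r\}\ge c-\frac3q-\Pr[F\mid x_1,\dots,x_p].$$

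We have $N=q^a$ for an integer $a$ that depends only on $C$. Take $h=a+2$. For large $q$ we have $p\ge3h$ and $\binom ph\ge(p/h)^h\ge q^{a+1}$. Averaging over the first group, the expected ratio is at least

$$c-\frac4q-\frac h{p+1}-\Pr[F].$$

Since $p+1\ge q/2$, the first claim follows from (5).

For the second claim, suppose that all sizes in the support lie in $[m,2^m]$. If the support has no large input, then $\Pr[F]=0$. Otherwise let $v$ be the smallest word length of the hat of a large input in the support. By the definition of levels, $m<v^{2CD}\le2^v$. Every word length is at most the size of its input, so all of them lie in $[v,\mathrm{tow}_2(v)]$. Hence (5) holds with $2$ in place of $\Lambda$. ◀

We now return to matching. RANKING gives each offline vertex an independent uniform rank in $[0,1]$, and matches each arriving vertex to its free neighbor of smallest rank. Ties are broken in a fixed order. We use the following known properties.

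▶ **Fact 2** ([12]; [14, Theorem 1 and Lemmas 2–3]). *Let a graph have a matching of size $\nu\ge1$, and let $Z$ be the size of the matching found by RANKING. Then $\mathbb E[Z]\ge(1-1/e)\nu$, and for every $\alpha>0$,*

$$\Pr\big[Z<(1-1/e-\alpha)\nu\big]\le e^{-2\alpha^2\nu}.$$

*For fixed ranks, deleting an offline vertex decreases $Z$ by $0$ or $1$. Consequently, changing one rank changes $Z$ by at most $1$.*

The concentration depends on the optimum, which may be tiny compared with $n$. We therefore compress the graph online to a size polynomial in its optimum.

▶ **Lemma 10.** *Let $q\ge4$ and $B=q^2$, and define the size of a graph $G$ to be $\max\{\mathrm{OPT}(G),B\}$. Then online bipartite matching has a $(5,B)$-self-averaging algorithm with ratio $c=1-1/e-1/q$.*

**Proof.** The algorithm builds a graph $H$ online, as follows.

- It *keeps* an arriving vertex if some matching of $G$ covers it together with all previously kept vertices. It leaves all other online vertices unmatched.
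- The $i$th kept vertex retains its $\max\{B,i^2\}$ lowest-numbered neighbors, or all of its neighbors if it has fewer.
- Offline vertices receive the labels $1,2,\dots$ in the order in which they are first retained.

It runs RANKING on the retained edges, giving rank $y_j$ to the vertex with label $j$.

Let $m=\mathrm{OPT}(G)$ and $T=\max\{m,B\}$. The sets of online vertices that can be covered by a matching form a matroid, so exactly $m$ vertices are kept. Each retains at most $T^2$ neighbors, so at most $T^3$ labels are used. The labeled graph $H$ determines both $m$ and the ratio function. It has at most $\sum_{m\le T}2^{mT^3}\le2^{T^5}$ possibilities. This proves condition 1.

The other conditions are trivial when $m=0$, so assume $m\ge1$. Let $\nu$ be the size of a maximum matching of $H$. Start from a matching of $G$ that covers the kept vertices. Those that lost no neighbors keep their partners. Every other kept vertex with $\max\{B,i^2\}\ge m$ has at least $m$ neighbors in $H$, and can then be matched greedily.

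This leaves out no vertex if $m\le B$, and fewer than $\sqrt m\le m/q$ vertices if $m>B$. Hence $\nu\ge(1-1/q)m$, and Fact 2 gives condition 2.

For condition 3, let $T=m>B\ge16$ and $\alpha=\frac12T^{-1/5}$. Since $\nu\ge T/2$, Fact 2 shows that the ratio is at least $c-\alpha$, except with probability at most $e^{-T^{3/5}/4}\le2^{-T^{1/5}}$. Changing at most $T^{1/5}$ ranks lowers the ratio by at most $T^{-4/5}\le\alpha$. So outside the exceptional event the tape is robust. ◀

**Proof of Theorem 2.** We may assume $q\ge4$. Apply Theorem 5 with $C=5$ to the algorithm of Lemma 10. The sizes are at most $n'=\max\{n,q^2\}$, and $\Lambda(n',q)\le\max\{\Lambda(n,q),2\}$. This gives the first claim. If $m\le\mathrm{OPT}\le2^m$ on the support, then the sizes lie in $[m',2^{m'}]$ for $m'=\max\{m,B\}$. This gives the second. ◀

## 4 Conclusion and Future Work

For deterministic online matching under the expectation-of-ratio metric, we have shown that the loss from knowing only $q$ samples of the input distribution is $\Theta(\min\{1,\Lambda/q\})$ whenever $\Lambda\ge9$. The loss is governed by the number of exponential scales that the inputs can span. The upper bound holds for every self-averaging algorithm, and matching shows that its dependence on $\Lambda$ and $q$ cannot be improved in general.

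Our algorithm is not efficient. Its tapes are obtained by the probabilistic method, and computing the hat of a sample involves exhaustive search. Can $O(\log^* n/\varepsilon)$ samples be used in polynomial time?

It would also be interesting to know how far the self-averaging assumption can be relaxed. Vertex-weighted matching is a natural test, since a few heavy vertices can destroy concentration. Finally, we do not know the exact limiting ratio for matching when $q/\log^* n$ tends to a positive constant.
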